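# Exponentially Slow Better Response Dynamics in Congestion Games on Dense Random Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical congestion game with weighted edges (GCGWE), players on the same resource congest one another through the edges of a weighted directed graph. With symmetric weights and homogeneous resources, better response updates always reach a pure Nash equilibrium. Simulations of small networks suggest that approximate symmetry is enough. We prove that in large dense networks it is not.

Take $N$ players, a fixed number $R\ge2$ of homogeneous resources, and any positive semidefinite weight matrix with entries between two positive constants. Perturb each directed edge independently by light-tailed noise of size $\sigma$, where $N^{-1/2}\log^3N\le\sigma\le1$. With high probability, random better response updates from any given state fail to reach even an approximate equilibrium for $e^{\Omega(N)}$ steps. Accuracy is measured on the scale $\sigma\sqrt N$ of the noise in a player's congestion.

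We also determine, up to logarithmic factors, how much variety in the players' preferences restores convergence. Let the weights be i.i.d. in $[0,1]$, and give each player an independent exponential background cost of mean $H$ on each resource. Put $M=N^2/(H+\sqrt N)^2$. If $H\le N/\log^2N$, then with high probability the number of dissatisfied players falls to $M\log^2N$ in near-linear time, but stays above $\Omega(M/\log^2N)$ for $e^{\Omega(M/\log^2N)}$ steps. If $H/N\to\infty$, then with high probability there is a unique pure Nash equilibrium, and it is reached in $O(N\log N)$ expected steps.

## 1 Introduction

Many systems leave the allocation of resources to the individuals who use them. Wireless devices, for instance, measure interference and move to a quieter channel when they find one. A designer who relies on this behavior needs to know whether the switching will stop.

Southwell, Huang and Shou [1] introduced the GCGWE to study this question when interference has arbitrary strength and need not be mutual. Their central theorem says that better response updates always terminate if the weights are symmetric and the resources are homogeneous.

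For general asymmetric networks they turned to simulation. With six players, independent random weights and random payoff functions, 997 of 1000 trials converged, although some took a long time. Their simulated wireless networks converged more often as the users were spread out, which they attributed to approximate symmetry. They also suggested that the network matters more than the payoff functions.

These experiments raise two questions about typical large networks. Does approximate symmetry protect convergence? And can the payoff functions make up for a lack of symmetry? We answer both for natural families of dense random games.

The mechanism is easiest to see with homogeneous resources. When the weights are independent, every equilibrium contains many players who are almost indifferent. If $k$ players deviate, on the order of $\sqrt{Nk}$ others become dissatisfied. The next update is therefore much more likely to create a new deviation than to repair an old one. We prove this simultaneously for all approximate equilibria and all deviations of a suitable size, which lets us control the dynamics for exponentially long times.

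The paper makes the following contributions. The number of resources is fixed, and all statements hold with high probability.

- An independent perturbation of relative size $N^{-1/2}\log^3N$ makes convergence exponentially slow on every dense positive semidefinite network with homogeneous resources (Theorem 1). The exponent $1/2$ cannot be improved.
- The cause is asymmetry. Under symmetric perturbations, approximate equilibria are reached in $O(N\log N)$ steps (Theorem 2). For i.i.d. weights, approximate equilibria exist even though the dynamics do not find them (Theorem 3).
- For i.i.d. weights and exponential background costs of mean $H\le N/\log^2N$, the dynamics stall at $N^2/(H+\sqrt N)^2$ dissatisfied players, up to logarithmic factors (Theorem 4). When $H/N\to\infty$ they converge quickly on any given graph with weights in $[0,1]$ (Theorem 5).
- The exponential bound applies to dense wireless networks with symmetric bounded path loss and independent Rayleigh fading (Corollary 6).

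## 2 Related Work

Congestion games are due to Rosenthal [2]. Milchtaich [3] added player-specific payoffs, and graphical versions were developed in [4, 5, 1]. On directed graphs, deciding whether a pure equilibrium exists is NP-hard [6]. That result uses designed instances and does not describe typical ones.

Bistritz and Leshem [7] proved that approximate best response dynamics converge in random geometric interference games. Our players act on every improvement, as in [1]. Best response dynamics have also been analyzed in games with independent payoffs at all states [8, 9]. A GCGWE has only $O(N^2)$ parameters, so a long trajectory does not keep meeting fresh randomness.

With two resources, our games are close to asymmetric spin glasses at zero temperature. Physicists have long reported very long transients and cycles in those systems, on the basis of simulations and non-rigorous calculations [10, 11]. A game-theoretic treatment is given in [12]. We know of no earlier proof of a superpolynomial lower bound for random better response updates on such networks.

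The closest rigorous work is by Anastos, Cooley, Kang and Kwan [13]. They showed that dense binomial random digraphs have bisections in which almost every vertex is satisfied. They also observed an overlap gap, and they believe that these bisections are hard to find. Theorem 3 extends their dense-case existence result by their method, which combines a second moment bound with Frieze's concentration argument [14]. Theorem 1 proves exponential hardness for the natural recoloring process.

Overlap gaps are used to rule out stable and low-degree algorithms [15, 16]. Those results do not cover an irreversible process that runs for exponential time, for which we need an outward drift across the gap.

Two further ideas have precedents. A square-root sensitivity outweighing the entropy of small deviations is the reason that solutions of the binary perceptron are isolated [17]. Union bounds over sequences of moves are used in the smoothed analysis of local max-cut [18], where symmetric perturbations make local search fast.

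## 3 The Model

### 3.1 GCGWE Formulation

There are $N$ players and $R\ge2$ resources, each available to everyone. A **state** is a vector $X\in\{1,\dots,R\}^N$. The weight $S_{m,n}\ge0$ is the congestion that $m$ causes $n$ when they share a resource, and $S_{n,n}=0$.

Player $n$'s payoff from resource $r$ at congestion level $x$ is $f_n(a_{n,r}+x)$. Here $f_n$ is any strictly decreasing function and $a_{n,r}\ge0$ is a **background cost**. The player therefore wants to minimize the **cost**
$$h_{n,r}(X)=a_{n,r}+\sum_{m:X_m=r}S_{m,n}.$$
The resources are **homogeneous** when all background costs are zero.

### 3.2 Better Responses, Regret, and Fair Updating

**Definition 1.** The **regret** of player $n$ is $g_n(X)=h_{n,X_n}(X)-\min_r h_{n,r}(X)$. The player is **dissatisfied** if $g_n(X)>0$. We write $u(X)$ for the number of dissatisfied players and $V(X)=\sum_ng_n(X)$ for the total regret. A **pure Nash equilibrium** is a state with $u(X)=0$.

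**Definition 2.** In a **random better response update**, a uniformly random dissatisfied player moves to a uniformly random cheaper resource. The decrease in that player's cost is the **gain** of the update.

This is the rule simulated in [1]. Its expected gain at $X$ is at least $V(X)/(R\,u(X))$. Our lower bounds hold for a wider class of rules.

**Definition 3.** Fix $\kappa\ge1$. An updating rule is **fair** if one player changes resource at each step and, given the game and the past, each player is the mover with probability at most $\kappa/u(X)$. The new resource may be chosen in any way.

We write $X(t)$ for the state after $t$ updates. The initial state is arbitrary, but is fixed before the game is drawn. For example, everyone may start on resource 1.

### 3.3 Two Families of Random Games

**Model I (a perturbed symmetric network).** Fix $b\ge1$. The resources are homogeneous, and
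$$S_{m,n}=K_{m,n}+\sigma\xi_{m,n}\qquad(m\ne n),\tag{1}$$
where:

- $K$ is a symmetric positive semidefinite matrix with all entries in $[1/b,1]$. Its diagonal plays no part in the game.
- The $\xi_{m,n}$ are independent, with mean zero, variance at least $1/b$, and $\mathbb E\,e^{|\xi_{m,n}|/b}\le2$.
- $N^{-1/2}\log^3N\le\sigma\le1$.

**Model II (a random directed graph with heterogeneous preferences).** The weights are i.i.d. with a fixed non-constant law on $[0,1]$. Independently, the background costs are i.i.d. exponential with mean $H$, where $0\le H\le N/\log^2N$.

Both models allow the uniform $[0,1]$ weights of [1], and unweighted random digraphs of constant density.

The constants $c,C>0$ may depend on $R$, $b$, $\kappa$ and the fixed weight law, and may change from line to line. **With high probability** means with probability tending to one as $N\to\infty$, over the game and the updates.

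## 4 Results

We treat homogeneous resources first, and then let preferences vary. Each theorem is followed by a sketch, and complete proofs are in the appendix.

### 4.1 GCGWEs with homogeneous resources

#### 4.1.1 Independent perturbations

The noise in a player's congestion has order $\sigma\sqrt N$. So $\sigma N^{3/2}$ is the natural scale for total regret, and an approximate equilibrium is a state whose total regret is a small multiple of it.

**Theorem 1.** *There is $c>0$ such that in Model I, under any fair updating rule, with high probability*
$$V(X(t))\ge c\,\sigma N^{3/2}\qquad\text{for all }t\le e^{cN}.$$
*If all entries of $K$ are equal, then also $u(X(t))\ge cN$ for all $t\le e^{cN}$.*

*Proof Sketch:* Positive semidefiniteness forces many players at any approximate equilibrium to have nearly equal mean costs on all resources. If a fraction $\delta$ of the players deviate, each such player changes best response with probability $\Omega(\sqrt\delta)$. A weighted first moment bound shows that choosing the equilibrium and the deviation costs only $O(\delta\log(1/\delta))N$ in the exponent. Hence every such deviation leaves far more than $\delta N$ players dissatisfied, and the dynamics drift away. See Appendix 7.3. ∎

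With $K_{m,n}=1$ and $\sigma=N^{-1/2}\log^3N$, the game is a vanishing perturbation of the classical congestion game. Even so, a constant fraction of the players is dissatisfied at every step for exponential time.

The exponent $1/2$ is best possible. If $K_{m,n}=1$, $R$ divides $N$ and $\sigma=o(N^{-1/2})$, then with high probability every state with equal numbers of users has $u=o(N)$ and $V=o(\sigma N^{3/2})$. This is shown after Lemma 7.

#### 4.1.2 Symmetric perturbations

**Theorem 2.** *Change Model I by requiring $\xi_{m,n}=\xi_{n,m}$, with independence across unordered pairs. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, with high probability, random better response updates reach a state with $V\le\varepsilon\sigma N^{3/2}$ within $C_\varepsilon N\log N$ steps.*

*Proof Sketch:* Total congestion is a potential, as shown in [1]. After a suitable shift, it contracts in expectation at rate $\Omega(1/N)$ until the regret is small. See Appendix 7.4. ∎

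#### 4.1.3 Approximate equilibria exist

**Theorem 3.** *In Model I, suppose that all entries of $K$ are equal and that the $\xi_{m,n}$ are identically distributed. With high probability there is a state with $u=o(N)$ and $V=o(\sigma N^{3/2})$.*

*Proof Sketch:* The second moment method gives an exact equilibrium with probability $e^{-o(N)}$. Concentration then gives an approximate one with high probability. See Appendix 7.5. ∎

In this case the states that the players fail to find are really there.

### 4.2 GCGWEs with player-specific and resource-specific payoff functions

#### 4.2.1 The level at which the dynamics stall

Put
$$M=\frac{N^2}{(H+\sqrt N)^2},\qquad \Lambda=1+\log\frac NM .$$
In Model II we have $\Lambda\le\log N$ for large $N$.

**Theorem 4.** *There is $c>0$ such that in Model II the following hold with high probability.*

*(a) Under any fair updating rule, $u(X(t))\ge cM/\Lambda^2$ for all $t\le\exp(cM/\Lambda^2)$.*

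*(b) Under random better response updates, $u(X(t))\le M\log^2N$ for some $t\le N\log^2N$.*

*Proof Sketch:* About $\sqrt M$ players lie within one unit of indifference. A deviation by $k$ players creates noise of order $\sqrt k$, and so dissatisfies about $\sqrt{Mk}$ players. When $k$ is well below $M$, this gives the outward drift of Theorem 1. When $k$ is well above $M$, the asymmetric part of the weights cannot pay for the gains of the next $k$ moves, so the total regret has to fall. See Appendices 7.3 and 7.6. ∎

#### 4.2.2 Strong preferences

**Theorem 5.** *Fix any weights in $[0,1]$, and let the background costs be i.i.d. exponential with mean $H>0$. With probability at least $1-22R^2N/H$, the game has a unique pure Nash equilibrium, and random better response updates reach it from every state in at most $2RN(1+\log N)$ expected steps.*

*Proof Sketch:* We repeatedly fix the players whose best resource cannot be changed by those not yet fixed. With the stated probability, at most $N/2^i$ players remain after $i$ rounds. See Appendix 7.7. ∎

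So for i.i.d. weights, the threshold for polynomial-time convergence lies at $H=N$, up to logarithmic factors. The random cubic payoffs simulated in [1] are not of our additive form. However, they create preferences worth order $N$ units of congestion, which suggests that those experiments lie near the threshold.

### 4.3 Summary of results

| Weights | Preferences | Random better response updates, with high probability | Theorem |
|---|---|---|---|
| Model I | homogeneous | no approximate equilibrium for $e^{cN}$ steps | 1 |
| Model I with symmetric noise | homogeneous | approximate equilibrium in $O(N\log N)$ steps | 2 |
| i.i.d. in $[0,1]$ | $H\le N/\log^2N$ | stall at $M$ dissatisfied players, up to logarithms | 4 |
| any given weights in $[0,1]$ | $H/N\to\infty$ | exact equilibrium in $O(N\log N)$ expected steps | 5 |

## 5 Modeling Wireless Networks

As explained in [1], channel selection at fixed power under the physical interference model is a GCGWE. Identical channels are homogeneous resources.

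Consider $N$ links of equal power at arbitrary positions $p_1,\dots,p_N$ in a fixed bounded region. We neglect the length of each link when computing cross gains, so that path loss is exactly symmetric. For fixed $\alpha,d_0>0$, let
$$S_{m,n}=K_{m,n}\,\phi_{m,n},\qquad K_{m,n}=\bigl(1+|p_m-p_n|^2/d_0^2\bigr)^{-\alpha/2}.$$
The fading gains $\phi_{m,n}$ are static and common to all channels. We take them to be independent, since $\phi_{m,n}$ and $\phi_{n,m}$ describe paths between different pairs of antennas.

**Corollary 6.** *Let the fading gains be exponential with mean one (Rayleigh fading), or uniform on $[1-\sigma,1+\sigma]$ with $N^{-1/2}\log^3N\le\sigma\le1$. With a fixed number $R\ge2$ of channels and any fair updating rule, with high probability the users reach no pure Nash equilibrium within $e^{cN}$ updates.*

*Proof:* The entries of $K$ lie between a positive constant and $1$. The identity
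$$(1+d^2)^{-\alpha/2}=\frac1{\Gamma(\alpha/2)}\int_0^\infty x^{\alpha/2-1}e^{-x}e^{-xd^2}\,dx$$
writes $K$ as a mixture of Gaussian kernels, so $K$ is positive semidefinite. Apply Theorem 1 with $\xi_{m,n}=K_{m,n}(\phi_{m,n}-1)/\sigma$, taking $\sigma=1$ in the Rayleigh case. ∎

The corollary is about persistent switching. The regret that Theorem 1 guarantees is a vanishing fraction of the total interference, so it does not imply a large loss of throughput.

## 6 Conclusion

In large dense networks, the convergence guaranteed by symmetry is fragile. A vanishing independent perturbation of a positive semidefinite network keeps fair updating away from equilibrium for exponential time. The payoff functions also matter. For i.i.d. weights and exponential background costs, the size of those costs determines how far the dynamics can get.

Our proofs require dense graphs, a fixed number of resources and a randomized order of updates. They do not decide whether exact equilibria exist with high probability in Models I and II. It would be interesting to remove the logarithms from Theorem 4, and to treat partial correlation between $S_{m,n}$ and $S_{n,m}$.

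## 7 Appendix

### 7.1 Conventions and Two Basic Lemmas

We treat both models together. Model II has the form (1), with $\sigma=1$, constant $K$ and a suitable $b$. Model I has $H=0$. We measure all costs in units of $\sigma$, and put
$$\mu=1/\sigma,\qquad D=H+\sqrt N,\qquad\lambda=N/D=\sqrt M .$$
Then $S_{m,n}=\mu K_{m,n}+\xi_{m,n}$, with $1\le\mu=o(\sqrt N)$ and $D=o(N)$. We have $M=N$ in Model I and $M\ge\frac14\log^4N$ in Model II. Throughout, $N$ is large.

We use the Berry–Esseen theorem in two forms [19]. Suppose that $T$ is a sum of independent centered variables, with total variance $\tau^2$ and total third absolute moment $\beta$. Then $T$ is within $C\beta/\tau^3$ of $\mathcal N(0,\tau^2)$ in Kolmogorov distance, and within $C\beta/\tau^2$ in Wasserstein-1 distance.

Let $X^r\in\{0,1\}^N$ be the indicator vector of the users of $r$, and put $\bar h_{n,r}(X)=\mu(KX^r)_n$. For a constant $A$ chosen in Lemma 7, call player $n$ **undecided** at $X$ if
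$$\max_r\bar h_{n,r}(X)-\min_r\bar h_{n,r}(X)\le AD.$$
Call $X$ **balanced** if at least $N/2$ players are undecided. Both notions are deterministic.

If $r$ has $L$ users, then $\mu L/b\le\bar h_{n,r}\le\mu L$. So in a balanced state every resource has at least $N/(Rb)-AD\ge\gamma N$ users, where $\gamma=1/(2Rb)$.

**Lemma 7.** *For a suitable constant $A$, the following hold with high probability.*

*(a) For every state $X$ and every set $B$ of players,*
$$\sum_{n\in B}\sum_r\Bigl|\sum_{m\ne n:\,X_m=r}\xi_{m,n}\Bigr|\le CN\sqrt{|B|}.$$

*(b) Every state with $V\le ND$ is balanced.*

*(c) If $K$ is constant, every state with $u\le N/(2R)$ is balanced.*

*Proof:* (a) Fix sets $B'$ and $B\neq\emptyset$. By Bernstein's inequality, the sum of $\xi_{m,n}$ over $m\in B'$, $n\in B$, $m\neq n$ exceeds $CN\sqrt{|B|}$ in absolute value with probability at most $8^{-N}$, for large $C$. Take a union bound over the $4^N$ pairs of sets. Then, for each $r$, split $B$ according to the sign of the inner sum.

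(b) Part (a), the bound $\mu\le\sqrt N$, and the law of large numbers for the background costs give a constant $C_0$ with
$$\sum_{n,r}|h_{n,r}(X)-\bar h_{n,r}(X)|\le C_0ND\qquad\text{for all }X.\tag{2}$$
The quadratic form of $K$ is convex and $\sum_rX^r=\mathbf 1$. Therefore
$$\sum_n\bar h_{n,X_n}=\mu\sum_r\langle X^r,KX^r\rangle\ge\frac\mu R\langle\mathbf 1,K\mathbf 1\rangle=\sum_n\frac1R\sum_r\bar h_{n,r}.\tag{3}$$
The range of $R$ numbers is at most $R$ times the difference between their mean and their minimum. Hence
$$\sum_n\bigl(\max_r\bar h_{n,r}-\min_r\bar h_{n,r}\bigr)\le R\sum_n\bigl(\bar h_{n,X_n}-\min_r\bar h_{n,r}\bigr)\le R(V+C_0ND).$$
So (b) holds with $A=4R(1+C_0)$.

(c) Here $\bar h_{n,r}$ does not depend on $n$. Suppose that $X$ is not balanced. Then each satisfied user of the most popular resource has $\sum_r|h_{n,r}-\bar h_{n,r}|>AD$. By (2), there are at most $N/(4R)$ such users, so $u\ge 3N/(4R)$. ∎

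Part (a) does not depend on $\sigma$, and it proves the sharpness claim after Theorem 1. In that setting, each player's mean cost is lower by $\mu$ on its own resource than on any other. If $B$ is the set of dissatisfied players, then $\mu|B|+V\le CN\sqrt{|B|}$. Since $\mu/\sqrt N\to\infty$ there, we get $|B|=o(N)$ and $V=o(N^{3/2})$.

It is convenient to add auxiliary loops. Let the $\xi_{n,n}$ be independent copies of $\xi_{1,2}$, independent of the game. Put $\tilde S_{m,n}=\mu K_{m,n}+\xi_{m,n}$ for all $m,n$, and define the cost vector $\tilde h_n(X)$ using $\tilde S$. It differs from $h_n(X)$ only in coordinate $X_n$, by $\tilde S_{n,n}$.

In Model II, $|\tilde S_{n,n}|\le1$. In Model I, with high probability $\max_n|\tilde S_{n,n}|\le\mu+2b\log N=o(\sqrt N)$.

**Lemma 8.** *Let $\zeta=a_{n,r}+T$, where $T$ is a sum of at least $\gamma N/2$ of the variables $\xi_{1,n},\dots,\xi_{N,n}$.*

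*(a) $\Pr(\zeta\in I)\le C|I|/D$ for every interval $I$ of length at least $1$.*

*(b) $\Pr(\zeta\in I)\ge c|I|/D$ for every interval $I\subseteq[0,(A+4)D]$ of length at least $C$.*

*Proof:* The variance of $T$ lies between $cN$ and $CN$.

Suppose first that $H\ge\sqrt N$, so that $D\le2H$. Then $\zeta$ has density at most $1/H$. On $[0,(A+4)D]$ its density is at least
$$H^{-1}e^{-2A-9}\Pr(-\sqrt N\le T\le0)\ge c/D.$$

Now suppose that $H<\sqrt N$, so that $D<2\sqrt N$. Condition on $a_{n,r}$ and apply the Berry–Esseen theorem, whose error is $O(N^{-1/2})$. This gives (a). It also gives (b) on the event $a_{n,r}\le\sqrt N$, which has probability at least $1-1/e$. ∎

### 7.2 A Counting Lemma

Let $\mathcal L$ be a set of at most $R^2$ labels. For $z\in\mathcal L^N$, let $Z_n(z)$ be the vector consisting of player $n$'s background costs and the sums $\sum_{m:z_m=\ell}\tilde S_{m,n}$, for $\ell\in\mathcal L$. For fixed $z$, these vectors are independent across $n$.

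A pair of states $(Y,X)$ is a labeling by pairs of resources. In that case $Z_n$ determines both $\tilde h_n(Y)$ and $\tilde h_n(X)$.

**Lemma 9.** *Let $F_\ell\ge0$, for $\ell\in\mathcal L$, be bounded measurable functions. In Model I, assume also that they are bounded below by a positive constant and are $O(N^{-1/2})$-Lipschitz. Put $p_{n,\ell}(z)=\mathbb E\,F_\ell(Z_n(z))$. For every nonempty deterministic set $\mathcal Z\subseteq\mathcal L^N$,*
$$\mathbb E\sum_{z\in\mathcal Z}\prod_nF_{z_n}(Z_n(z))\le\Gamma_N\max_{z\in\mathcal Z}\prod_n\sum_\ell p_{n,\ell}(z).$$
*Here $\Gamma_N=e^{o(N)}$ in Model I, and $\Gamma_N=(N+1)^{R^2}$ in Model II.*

*Proof:* By independence, the left side equals $\sum_{z\in\mathcal Z}\prod_np_{n,z_n}(z)$. For any fixed $z'$,
$$\sum_{z\in\mathcal L^N}\prod_np_{n,z_n}(z')=\prod_n\sum_\ell p_{n,\ell}(z').\tag{4}$$

In Model II, $p_{n,\ell}(z)$ depends only on how often each label occurs. Divide $\mathcal Z$ into classes by these counts, and apply (4) with $z'$ a member of each class.

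In Model I, we construct $e^{o(N)}$ classes such that, uniformly for $z,z'$ in the same class,
$$\sum_n\max_\ell|p_{n,\ell}(z)-p_{n,\ell}(z')|=o(N).\tag{5}$$
The $p_{n,\ell}$ are bounded below, so (5) gives $\prod_np_{n,z_n}(z)\le e^{o(N)}\prod_np_{n,z_n}(z')$. Then (4) again finishes the proof.

Let $z^\ell$ be the indicator vector of label $\ell$, and put $\Sigma_{n,m}=\operatorname{Var}\xi_{m,n}$. The sums in $Z_n(z)/\sqrt N$ are independent, with means $(\mu Kz^\ell)_n/\sqrt N$ and variances $(\Sigma z^\ell)_n/N$. Put $v^\ell=z^\ell-z'^\ell$. Replacing the sums by Gaussians, using the Wasserstein bound, shows that the left side of (5) is at most a constant times
$$\sqrt N+\sum_{\ell}\sum_n\left(\frac{|(\mu Kv^\ell)_n|}{\sqrt N}+\sqrt{\frac{|(\Sigma v^\ell)_n|}{N}}\right).\tag{6}$$

The matrix $\mu K$ is positive semidefinite with trace at most $\mu N$. So at most $\sqrt\mu\,N^{3/4}$ of its eigenvalues exceed $\sqrt\mu\,N^{1/4}$. The entries of $\Sigma$ are bounded, so at most $C\sqrt N$ of its singular values exceed $N^{3/4}$.

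Classify $z$ by the inner products of the $z^\ell$ with the corresponding unit eigenvectors and right singular vectors, rounded to multiples of $N^{-3}$. The number of classes is $\exp(O(\sqrt\mu\,N^{3/4}\log N))$. This is $e^{o(N)}$ because $\mu\le\sqrt N/\log^3N$. Within a class,
$$\|\mu Kv^\ell\|_2\le\sqrt\mu\,N^{3/4}+1=o(N),\qquad\|\Sigma v^\ell\|_2\le N^{5/4}+1.$$
By the Cauchy–Schwarz inequality, (6) is $o(N)$. ∎

### 7.3 Proof of Theorems 1 and 4(a)

For small constants $\delta$ and $\eta\le1/6$, put
$$k=\delta M/\Lambda^2,\qquad s=\eta\sqrt k,\qquad\theta=k/N.$$
In both models, $k\to\infty$ and $k\le\delta N$. With high probability every loop satisfies $|\tilde S_{n,n}|\le s$.

Call a state **settled** if it is balanced and at most $k$ players have regret greater than $s$. Write $d$ for Hamming distance.

**Lemma 10.** *There is $\eta>0$ such that, for every sufficiently small $\delta$, the following holds with high probability. If $Y$ is settled and $k\le d(X,Y)\le10k$, then at least $20\kappa k$ players have regret greater than $s$ at $X$.*

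*Proof:* Let $\mathcal Z$ be the set of pairs $(Y,X)$ with $Y$ balanced and $k\le d(X,Y)\le10k$. For such a pair and a player $n$, write $h=\tilde h_n(Y)$ and $h'=\tilde h_n(X)$.

*Step 1: undecided players are sensitive.* Fix a pair in $\mathcal Z$ and a player $n$ who is undecided at $Y$. We claim that
$$\Pr\bigl(\text{some }r\text{ has }h_r=\min h\text{ and }h'_r-\min h'\ge\tfrac12\sqrt k\bigr)\ge c_1\sqrt k/D,\tag{7}$$
where $c_1>0$ does not depend on $\eta$ or on the sufficiently small constant $\delta$.

Let $P$ be the set of players on which $X$ and $Y$ differ. For some $r\ne r'$, at least $k/R^2$ of them use $r'$ in $Y$ and $r$ in $X$. Put
$$W=(h'_r-h_r)-(h'_{r'}-h_{r'}).$$
This is a linear combination of the $\tilde S_{m,n}$, $m\in P$, with coefficients in $[-2,2]$. At least $k/R^2$ of the coefficients equal $2$. By the Berry–Esseen theorem, $\Pr(|W|\ge\sqrt k)\ge c$, whatever the mean of $W$ is.

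For each resource $q$, put $O_q=\sum_{m\in P:\,Y_m=q}\xi_{m,n}$. Chebyshev's inequality gives $\Pr(\max_q|O_q|>D)\le Ck/D^2\le C\delta$. So for small $\delta$, with probability at least $c/2$, both $|W|\ge\sqrt k$ and $\max_q|O_q|\le D$.

Condition on values of $(\xi_{m,n})_{m\in P}$ for which this happens. Exchanging $r$ and $r'$ if necessary, assume that $W\ge\sqrt k$. We have
$$h_q=\bar h_{n,q}(Y)+O_q+\zeta_q,\qquad\zeta_q=a_{n,q}+\sum_{m\notin P:\,Y_m=q}\xi_{m,n}.$$
The $\zeta_q$ are independent and unaffected by the conditioning. Each contains at least $\gamma N-10k\ge\gamma N/2$ noise terms.

Let $x$ be the largest of the numbers $\bar h_{n,q}(Y)+O_q$. All of these numbers lie in $[x-(A+2)D,\,x]$. By Lemma 8(b), with conditional probability at least $c\sqrt k/D$,
$$h_r\in[x,x+D],\qquad h_{r'}\in[h_r,h_r+\tfrac12\sqrt k],\qquad h_q\in[x+D,x+2D]\quad(q\ne r,r').$$
In that case $r$ minimizes $h$, and $h'_r-h'_{r'}=W+h_r-h_{r'}\ge\frac12\sqrt k$. This proves (7).

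*Step 2: counting the bad pairs.* Let $\chi$ equal $1$ on $[0,2]$, equal $0$ on $[3,\infty)$, and be linear in between. Put $\chi_r(h)=\chi((h_r-\min h)/s)$. Define
$$F_{(r,r)}=\theta+\chi_r(h)\,\frac{1+\chi_r(h')}2,\qquad F_{(r,r')}=\theta\quad(r\ne r').$$
In Model I, $\theta=\delta$ and $s$ is a constant multiple of $\sqrt N$, so these functions meet the conditions of Lemma 9. Their sum is
$$R^2\theta+\sum_r\chi_r(h)-\frac12\sum_r\chi_r(h)\bigl(1-\chi_r(h')\bigr).$$

The middle term equals $1$ unless two coordinates of $h$ are within $3s$ of each other. By Lemma 8(a), its expectation is at most $1+C_1s/D$.

The last sum is nonnegative. It is at least $1$ on the event in (7), because $3s\le\frac12\sqrt k$. At least $N/2$ players are undecided, so for every $z\in\mathcal Z$,
$$\prod_n\sum_\ell p_{n,\ell}(z)\le\exp\bigl(R^2k+C_1\eta\lambda\sqrt k-\tfrac14c_1\lambda\sqrt k\bigr).$$
Fix $\eta=\min\{1/6,\ c_1/(8C_1)\}$.

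Suppose that the loops are bounded by $s$ and that some pair $(Y,X)$ violates the lemma. Consider its product $\prod_nF_{(Y_n,X_n)}$.

- At most $11k$ players lie in $P$ or have regret greater than $s$ at $Y$. Each contributes at least $\theta$.
- Fewer than $20\kappa k$ other players have regret greater than $s$ at $X$. Each contributes at least $1/2$.
- Every remaining player contributes at least $1$.

By Lemma 9 and Markov's inequality, this situation has probability at most
$$\Gamma_N\exp\bigl(11k\log(N/k)+(20\kappa+R^2)k-\tfrac18c_1\lambda\sqrt k\bigr).\tag{8}$$
Now $k/(\lambda\sqrt k)=\sqrt\delta/\Lambda$ and $\log(N/k)\le3\Lambda+\log(1/\delta)$. So for small $\delta$, the two positive terms in the exponent total at most $c_1\lambda\sqrt k/16$.

Finally, $\lambda\sqrt k=\sqrt\delta\,M/\Lambda$ tends to infinity, and $\log\Gamma_N=o(\lambda\sqrt k)$ in both models. Hence (8) tends to zero. ∎

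**Lemma 11.** *If $\delta$ is small enough, then with high probability no settled state is within distance $2k$ of $X(0)$.*

*Proof:* Fix a balanced $Y$ and an undecided player $n$. Put $x=\max_q\bar h_{n,q}(Y)$, and choose $r\ne Y_n$. By Lemma 8(b), with probability at least $c$,
$$\tilde h_{n,Y_n}(Y)\in[x+2D,x+3D]\quad\text{and}\quad\tilde h_{n,r}(Y)\in[x,x+D].$$
If the loops are bounded by $s$, this implies $g_n(Y)\ge D-s>s$.

These events are independent across players. For small $\delta$, the Chernoff bound shows that at most $k$ of them occur with probability at most $e^{-c'N}$, where $c'>0$ does not depend on $\delta$. At most $(eR/(2\delta))^{2\delta N}$ states lie within distance $2k$ of $X(0)$. For small $\delta$, a union bound completes the proof. ∎

Now fix a game satisfying Lemmas 7, 10 and 11. We show that the dynamics are unlikely to visit a settled state within $2^k$ steps. We may assume that settled states exist.

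Choose a maximal family $\mathcal C$ of settled states at pairwise distance at least $k$. Every settled state is at distance less than $k$ from $\mathcal C$. By Lemma 10, distinct members of $\mathcal C$ are more than $10k$ apart.

Let $\rho_t=d(X(t),\mathcal C)$, and let $\tau$ be the first time that $\rho_t<k$. Lemma 11 gives $\rho_0\ge2k$.

Suppose that $k\le\rho_t\le4k$, and let $Y$ be the nearest member of $\mathcal C$. Lemma 10 gives $u(X(t))\ge20\kappa k$. By fairness, the mover is a player who disagrees with $Y$ with probability at most $1/5$. Any other mover increases $\rho$ by one, because the other members of $\mathcal C$ are more than $6k$ away. Therefore
$$\mathbb E\bigl[2^{-\rho_{t+1}}\mid\text{past}\bigr]\le\bigl(\tfrac15\cdot2+\tfrac45\cdot\tfrac12\bigr)2^{-\rho_t}\le2^{-\rho_t}.$$
If instead $\rho_t>4k$, then $2^{-\rho_{t+1}}\le2^{1-4k}$.

It follows that $\mathbb E\,2^{-\rho_{\min(t,\tau)}}\le2^{-2k}+t\,2^{1-4k}$. Markov's inequality gives
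$$\Pr(\tau\le2^k)\le2^{-k}+2^{1-2k}=o(1).$$

By Lemma 7(b), every state with $V\le ks$ is settled. If $K$ is constant, then by Lemma 7(c) so is every state with $u\le k$. This proves Theorem 4(a). In Model I we have $k=\delta N$ and $ks=\eta\delta^{3/2}N^{3/2}$, so restoring the unit $\sigma$ proves Theorem 1. ∎

### 7.4 Proof of Theorem 2

Lemma 7(a) also holds for symmetric noise, since each independent variable appears at most twice in each sum. Hence (2) and (3) still hold. Put
$$Q(X)=\sum_n\Bigl(h_{n,X_n}(X)-\frac1R\sum_rh_{n,r}(X)\Bigr).$$
Clearly $Q\le V$. By (2) and (3), $-Q_0\le Q\le N^3$, where $Q_0=CN^{3/2}$.

The function $Q$ is the total congestion minus a constant. By symmetry, each update decreases it by twice the gain. Put $\Psi=Q+2Q_0\ge1$.

While $V>\varepsilon N^{3/2}$, we have $\Psi\le(1+2C/\varepsilon)V$, and the expected gain is at least $V/(RN)$. So each update multiplies $\Psi$ by at most $1-c_\varepsilon/N$ in conditional expectation, for some $c_\varepsilon>0$. The probability that $V>\varepsilon N^{3/2}$ throughout the first $t$ steps is therefore at most $2N^3e^{-c_\varepsilon t/N}$. ∎

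### 7.5 Proof of Theorem 3

Let $\mathcal Y$ be the set of states in which the numbers of users of any two resources differ by at most one. Then $|\mathcal Y|\ge R^N/(N+1)^R$. Let $J$ be the number of pure Nash equilibria in $\mathcal Y$.

At a state in $\mathcal Y$, a player's $R$ costs are independent. Their means differ by at most $2\mu=o(\sqrt N)$, and their variances are asymptotically equal. By the Berry–Esseen theorem, the player is satisfied with probability $1/R+o(1)$. Players are independent, so $\mathbb EJ\ge e^{-o(N)}$.

Fix a constant $\theta>0$, and define $\chi_r$ as in Lemma 10 but with $s=\theta\sqrt N$. Apply Lemma 9 to $\mathcal Y\times\mathcal Y$ with
$$F_{(r,r')}=\theta+\chi_r(h)\chi_{r'}(h').$$
By Lemma 8(a), the sum of these functions has expectation at most $1+C\theta$.

If the loops are bounded by $s$, each pair of equilibria has product at least $1$. That event is independent of $J$ and has probability at least $1/2$. Hence $\mathbb EJ^2\le e^{C\theta N+o(N)}$. Since $\theta$ is arbitrary,
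$$\Pr(J>0)\ge(\mathbb EJ)^2/\mathbb EJ^2\ge e^{-o(N)}.$$

Put $u_*=\min_{X\in\mathcal Y}u(X)$. Changing the incoming weights of one player changes $u_*$ by at most one. McDiarmid's inequality gives $\Pr(u_*=0)\le\exp(-2(\mathbb Eu_*)^2/N)$. So $\mathbb Eu_*=o(N)$, and $u_*=o(N)$ with high probability.

At a minimizing state, Lemma 7(a) gives $V\le2\mu u_*+CN\sqrt{u_*}=o(N^{3/2})$. ∎

### 7.6 Proof of Theorem 4(b)

If $H<\sqrt N$, then $M\ge N/4$ and there is nothing to prove. So assume that $H\ge\sqrt N$.

**Lemma 12.** *With high probability, for all states $X$ and all $U\ge\lambda+\log N$, the inequality $V(X)\le U^2/\lambda$ implies $u(X)\le CU$.*

*Proof:* Let $s\ge1$ be an integer with $\lambda s\ge\log N$. For a cost vector $h$, let $I_r=1$ if $|h_r-h_q|\le2s$ for some $q\ne r$, and let $I_r=0$ otherwise. Put
$$F_r(h)=2^{I_r}\exp\bigl(-(h_r-\min h-1)_+/s\bigr).$$

Take $h=\tilde h_n(X)$. Each difference $h_r-h_q$ has density at most $1/H\le2/D$. The minimizing resource contributes at most $1+\max_rI_r$ to $\sum_rF_r$. The other resources together contribute at most
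$$2\sum_{r\ne q}\mathbf 1\{h_r>h_q\}\,e^{-(h_r-h_q-1)_+/s}.$$
Hence $\mathbb E\sum_rF_r\le1+Cs/D$.

Apply Lemma 9 and Markov's inequality, absorbing $\Gamma_N$ by means of $\lambda s\ge\log N$. Except with probability $e^{-\lambda s}$, every state satisfies $\prod_nF_{X_n}(\tilde h_n(X))\le e^{C\lambda s}$. These failure probabilities sum to $o(1)$ over all $s$.

Suppose that $V(X)\le\lambda s^2$, and let $i$ players have regret in $(0,s]$. The loops are at most $1$, so the product is at least $2^ie^{-\lambda s}$. Thus $i\le C\lambda s$. At most $\lambda s$ players have larger regret. Taking $s=\lceil U/\lambda\rceil$ proves the lemma. ∎

The next lemma takes the place of a potential function over short periods.

**Lemma 13.** *With high probability, for every state $X$ and every $j\ge1$, any $j$ successive updates from $X$ have total gain at most $V(X)+Cj^{3/2}\sqrt{\log N}$.*

*Proof:* Suppose that update $i$ moves player $n_i$ from $r_i$ to $r_i'$. Put $d_i=e_{r_i'}-e_{r_i}$, where the $e_r$ are the standard basis vectors of $\mathbb R^R$. The total gain is
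$$-\sum_i\langle d_i,h_{n_i}(X)\rangle-\sum_{m\ne n}S_{m,n}\beta_{m,n},\qquad\beta_{m,n}=\sum_{l<i:\ n_l=m,\ n_i=n}\langle d_l,d_i\rangle.$$
The first term telescopes for each player, and is at most $V(X)$.

Next,
$$2\sum_{m\ne n}\beta_{m,n}=\Bigl\|\sum_id_i\Bigr\|^2-\sum_n\Bigl\|\sum_{i:n_i=n}d_i\Bigr\|^2\ge-2j.$$
So the common mean of the weights contributes at most $j$ to the total gain.

It remains to bound the noise. Let $j_n$ be the number of moves made by player $n$. Consecutive moves of one player sum to a difference of two basis vectors. Summing first over $l$, or first over $i$, therefore gives $|\beta_{m,n}|\le2\min(j_m,j_n)$. Hence
$$\sum_{m\ne n}\beta_{m,n}^2\le4\sum_{m,n}j_mj_n=4j^2.$$
Each $\xi_{m,n}$ ranges over an interval of length $1$, so Hoeffding's inequality gives
$$\Pr\Bigl(\Bigl|\sum_{m\ne n}\xi_{m,n}\beta_{m,n}\Bigr|>3j^{3/2}\sqrt{\log N}\Bigr)\le2N^{-4j}.$$
The coefficients depend only on the list of moves, and there are at most $(NR^2)^j$ lists. A union bound over the lists and over $j$ completes the proof. ∎

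Fix a game satisfying both lemmas in which $V\le CN^2$ at every state. The last condition holds with high probability because $H\le N$. Put
$$w=(\log N)^{1/4},\qquad U_*=M(\log N)^{15/8}.$$
By Lemma 12, a state with $V\le U_*^2/\lambda$ has $u\le CU_*\le M\log^2N$. It therefore suffices to reach such a state.

Divide the run into phases. A phase starts at a state with total regret $v>U_*^2/\lambda$, and ends as soon as $V\le v/2$. There are $O(\log N)$ phases. For a given phase, put
$$U=\sqrt{\lambda v},\qquad L=\min(N,U),\qquad j=\lceil wL\rceil.$$
Since $U>U_*$,
$$\frac{j^{3/2}\sqrt{\log N}}v\le Cw^{3/2}\sqrt{\frac{M\log N}U}\le C(\log N)^{-1/16}.$$
By Lemma 13, every sequence of at most $j$ updates from the start of the phase has total gain at most $2v$. In particular, each single gain lies in $[0,2v]$.

During the phase $V>v/2$, so Lemma 12 gives $u\le\min(N,C\sqrt{\lambda V})$. The expected gain of an update is therefore at least $V/(Ru)\ge cv/L$.

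Let $G_i$ be the total gain of the first $i$ updates of the phase. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Bigl(-\frac{G_i}{2v}+\frac{ci}{4L}\Bigr),$$
stopped at the end of the phase or at time $j$, is a supermartingale. As $G_j\le2v$, the phase lasts more than $j$ steps with probability at most $e^{1-cw/4}$. This is $o(1/\log N)$.

With high probability all phases end on time. They then take $O(wN\log N)$ steps in total, which is at most $N\log^2N$. ∎

### 7.7 Proof of Theorem 5

We may assume that $22R^2N/H<1$. Put $N_i=\lfloor N/2^i\rfloor$, and let $i_*$ be the first index with $N_{i_*}=0$.

Let $\mathcal A_0$ be the set of all players, and let $Y^{(0)}$ put everyone on resource 1. In round $i<i_*$, we **fix** each $n\in\mathcal A_i$ for whom, at $Y^{(i)}$, one resource is cheaper than every other by more than $2N_i$. Moving these players to their cheapest resources gives $Y^{(i+1)}$. The remaining members of $\mathcal A_i$ form $\mathcal A_{i+1}$.

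For a set $B$ of players, consider the variant of this procedure in which members of $B$ are never fixed. Its states are independent of the background costs of $B$. On the event $B\subseteq\mathcal A_i$, it produces the same state $Y^{(i)}$ as the original procedure.

At a given state, a player has two costs within $2N_i$ of each other with probability at most $2R^2N_i/H$. It follows that
$$\Pr(B\subseteq\mathcal A_{i+1})\le(2R^2N_i/H)^{|B|}.$$
With $j=N_{i+1}+1\ge N_i/2$, this gives
$$\Pr(|\mathcal A_{i+1}|>N_{i+1})\le\binom Nj\Bigl(\frac{2R^2N_i}H\Bigr)^j\le\Bigl(\frac{4eR^2N}H\Bigr)^j.$$
Different rounds have different values of $j\ge1$. So with probability at least $1-22R^2N/H$, we have $|\mathcal A_i|\le N_i$ for all $i\le i_*$.

Assume this event, and put $Y=Y^{(i_*)}$. Let $\Omega_i$ be the set of states that agree with $Y$ outside $\mathcal A_i$. These sets decrease from the whole state space to $\{Y\}$.

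A state in $\Omega_i$ differs from $Y^{(i)}$ in at most $N_i$ players, which changes any difference of two costs by at most $2N_i$. Apply this to round $i$ and to all earlier rounds. Throughout $\Omega_i$, every player $n\notin\mathcal A_{i+1}$ then has $Y_n$ as its unique cheapest resource.

Thus $Y$ is a pure Nash equilibrium. By induction, any pure Nash equilibrium lies in every $\Omega_i$, and so equals $Y$.

Better response updates never leave $\Omega_i$, and at most $N_i$ players are dissatisfied there. Suppose that $l$ members of $\mathcal A_i\setminus\mathcal A_{i+1}$ disagree with $Y$. The next update moves one of them to its resource in $Y$ with probability at least $l/(RN_i)$, and that player never moves again.

The expected time to pass from $\Omega_i$ to $\Omega_{i+1}$ is therefore at most $RN_i(1+\log N)$. Summing over $i$ proves the theorem. ∎
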